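\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Zero}{\mathbf{Zero}}
\newcommand{\Shrink}{\mathbf{Shrink}}

\title{Noisy, convex, zeroth-order optimisation with many learners:\\ return the ellipsoid, not its centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpentier's algorithm for noisy, convex, zeroth-order optimisation averages the function over an ellipsoid, and then returns a single point. We ask whether anything is gained by returning the ellipsoid itself, as a random recommendation. For one learner nothing is. We consider $m$ learners whose convex losses depend on each other's choices and form a monotone game, with no smoothness assumption, each learner seeing only $n$ noisy values of her own loss. We give an algorithm returning one ellipsoid per learner, for which the simple regrets sum to at most $\sum_i d_i^2/\sqrt n$ up to polylogarithmic terms, where $d_i$ is the dimension of learner $i$. On average, each learner thus pays what Carpentier's algorithm would cost her if she were alone. In bounded dimension, the minimax average regret is therefore $n^{-1/2}$, up to logarithms of $m$ and $n$. If the learners must return points, we prove that the average regret is at least of order $\min(\sqrt{m/n},n^{-1/3})$.
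\end{abstract}

\section{Introduction}

We consider $m$ learners who run noisy, convex, zeroth-order optimisation at the same time. Learner $i$ acts in a compact convex set $\X_i\subset\R^{d_i}$ with non-empty interior. Write $\X=\prod_i\X_i$ and $d=\sum_i d_i$. Her loss is an unknown Borel function $f_i:\X\to[0,1]$, which is convex in her own variable $x_i$ and also depends on the variables $x_{-i}$ of the others.

At each time $t\le n$, every learner chooses a point $x_{t,i}\in\X_i$. She then receives a number $y_{t,i}\in[0,1]$ whose mean, given the past and all the random choices made at time $t$, is $f_i(x_t)$. The noises of different learners may be dependent. At the end she returns a probability distribution $\hat\pi_i$ on $\X_i$. For a product distribution $\pi=\otimes_i\pi_i$, the simple regret of learner $i$ and the \textit{total regret} are
$$r_i(\pi)=\E_{X\sim\pi}f_i(X)-\inf_{y\in\X_i}\E_{X\sim\pi}f_i(y,X_{-i}),\qquad r(\pi)=\sum_{i\le m}r_i(\pi).$$
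So $r(\pi)=0$ exactly when $\pi$ is a Nash equilibrium. We say that the learners \textit{return points} when each $\hat\pi_i$ is a Dirac mass.

For $m=1$, Carpentier~\cite{carpentier} obtains a regret of order $d^2/\sqrt n$ with a noisy centre of gravity method (we omit logarithms in this discussion). The method relies on a proxy $g_c$, the average of the loss over an ellipsoid, and searches for points where the proxy hardly changes when the ellipsoid is doubled. Now $g_c$ is also the exact loss of a recommendation, namely a random point of the ellipsoid, and one may wonder whether this recommendation should be returned as it is. With one learner the centre is at least as good, by Jensen's inequality. With several learners that argument fails, since replacing an ellipsoid by its centre changes the losses of the others.

We study this question when the subgradients of the learners form a monotone field~\cite{rosen}, the classical condition under which cutting planes remain valid. It covers convex minimisation, convex-concave saddle points and linear Cournot competition. Some condition is needed: in general games, a small constant average regret requires a number of queries exponential in $m$~\cite{rubinstein}.

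For $m=1$ the exponent of $d$ has been lowered to $3/2$ in~\cite{fokkema} and to about $1.354$ in~\cite{obozov}, and it cannot be smaller than $5/4$~\cite{rajaraman}. For $m\ge2$, each learner could run the adversarial algorithm of~\cite{bakhtiari}. This gives a \textit{correlated} distribution on $\X$ against which deviations do not pay. The product of its marginals is close to an equilibrium in special cases, such as two-player zero-sum games and zero-sum polymatrix games~\cite{cai}, but not in all monotone games\footnote{Up to rescaling, take $f_1=f_2=(x_1-x_2)^2+x_1+x_2$ on $[-1,1]^2$. No fixed deviation pays against the uniform distribution on $\{\pm(1,1)\}$, while both regrets equal $5/4$ under the product of its marginals.}. Work on monotone games with zeroth-order feedback mostly concerns the last iterate, under smoothness assumptions. It provides convergence without a rate~\cite{tatarenko}, rates $n^{-1/4}$ or $n^{-1/6}$ under further conditions~\cite{dong}, and, under strong monotonicity, a squared distance to the equilibrium of order $n^{-1/3}$~\cite{bravo} and then $n^{-1/2}$~\cite{drus,ba}. These criteria differ from ours, and the bounds grow polynomially with the size of the game.

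In this paper we prove that, for every monotone game, the learners can achieve without communication
$$r(\hat\pi)\lesssim\frac{\sum_i d_i^2}{\sqrt n}$$
by returning distributions on ellipsoids. There is no additional term, and the hidden factor is polylogarithmic in $n$ and $d$. For bounded $d_i$ this is minimax optimal, and $\mathrm{polylog}(m/\epsilon)/\epsilon^2$ rounds suffice for an average regret $\epsilon$. We also prove that learners who return points suffer an average regret of order at least $\min(\sqrt{m/n},n^{-1/3})$, even if they pool their observations. In large games, returning the ellipsoid therefore changes the exponent of $n$.

Section~\ref{sec:prel} introduces the proxies and their estimators. Section~\ref{sec:alg} gives the algorithm and both theorems. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminary results and notations}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a tuple of these, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the unit Euclidean ball. Set $\sym M=(M+M^\top)/2$. We make the following assumption throughout.

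\begin{assumption}\label{ass}
There is a map $F$ on the interior of $\X$ such that $F_i(x)$ is a subgradient of $f_i(\cdot,x_{-i})$ at $x_i$, and $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$.
\end{assumption}

The problem is unchanged by affine changes of variables in each $\X_i$. We may thus take $\mathbb B$ to be the ellipsoid of largest volume in $\X_i$, so that $\X_i\subset d_i\mathbb B$ by John's theorem. We assume that $n\ge3$.

\subsection{Smoothed losses, seen as a game between ellipsoids}

Let $k=2\lceil\log n\rceil$. Let $\xi_1,\dots,\xi_m$ be independent, where $\xi_i$ has density proportional to $(1-|\xi|^2)^k$ on the unit ball of $\R^{d_i}$. The ellipsoids available to learner $i$ form the compact convex set
$$\cP_i=\{(x,R)\in\R^{d_i}\times\R^{d_i\times d_i}:\ x+R\mathbb B\subset\X_i\}.$$
For $p=(x_i,R_i)_{i\le m}\in\prod_i\cP_i$, let $\pi_p$ be the law of $X=(x_i+R_i\xi_i)_{i\le m}$, and define the proxy $g_i(p)=\E f_i(X)$. We call $p$ \textit{regular} if all the $R_i$ are invertible, and we then set
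$$G_i(p)=\big(\E F_i(X),\ \E[F_i(X)\xi_i^\top]\big),\qquad \cT_i(p)=G_i(p)+\mathcal N_i(p_i),$$
where $\mathcal N_i(p_i)$ is the normal cone of $\cP_i$ at $p_i$. The expectations exist, since $F_i$ is almost everywhere the partial gradient of $f_i$, and $f_i(\cdot,x_{-i})$ has total variation at most $2$ on every line.

Using the same $\xi$ for two parameters and taking expectations in Assumption~\ref{ass}, we see that $G$ is monotone, and hence so is $\cT$. In the same way, the subgradient inequality gives
\begin{equation}\label{eq:sub}
g_i(q_i,p_{-i})\ge g_i(p)+\langle\tau_i,q_i-p_i\rangle\qquad\text{for all }\tau_i\in\cT_i(p),\ q_i\in\cP_i.
\end{equation}
For one convex function, joint convexity in $(x,R)$ is well known in variational inference~\cite{challis}.

Lemma 2.1 of~\cite{carpentier} produces a cut when dilating the ellipsoid costs little. We use the opposite regime. If widening the ellipsoid costs more, in every direction, than moving it can gain, then the regret is controlled by the cost of a dilation.

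\begin{lemma}\label{lem:geom}
Let $p$ be regular and $(u,\Gamma)\in\cT_i(p)$. Then $R_i^\top\Gamma$ is symmetric. If moreover there are an invertible matrix $P$ and $\lambda>0$ with $|P^{-\top}u|\le\lambda/2$ and $\|P^{-\top}\Gamma-\lambda I\|\le\lambda/2$, then
$$r_i(\pi_p)\le2\langle\Gamma,R_i\rangle.$$
\end{lemma}

\subsection{Estimators of the field}\label{sec:est}

Each learner holds an invertible matrix $P_i$, which we call her \textit{metric}. She uses the coordinates $(z_i,A_i)=(P_ix_i,P_iR_i)$, and only considers ellipsoids for which $A_i$ is symmetric and $A_i\succeq I$. In these coordinates a dual vector $(u,\Gamma)$ becomes $(P_i^{-\top}u,\sym(P_i^{-\top}\Gamma))$. Write $G^P$ for the resulting version of $G$, which is again monotone.

Let $\sigma_i=2k\xi_i/(1-|\xi_i|^2)$. If all learners play $x_i+R_i\xi_i$ and learner $i$ observes $y_i$, she forms
\begin{equation}\label{eq:est}
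\hat G_i=y_i\,\mathbf 1\{|\sigma_i|\le12kd_i\}\,\Big(A_i^{-1}\sigma_i,\ \sym\big(A_i^{-1}(\sigma_i\xi_i^\top-I)\big)\Big).
\end{equation}

\begin{lemma}\label{lem:est}
Let $w_i=25kd_i$. On the set of ellipsoids just described, $G^P$ is continuous and
$$|G_i^P|\le w_i,\qquad|\hat G_i|\le w_i,\qquad|\E\hat G_i-G^P_i|\le2w_i/n.$$
For any Borel $h:\X\to[0,1]$, the map $p\mapsto\E_{\pi_p}h$ is $w_i$-Lipschitz in $(z_i,A_i)$ on this set.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:tech}.

\section{Algorithm}\label{sec:alg}

We reward each learner for the width of her ellipsoid, and halve the reward from one stage to the next. At an equilibrium of the rewarded game, the marginal cost of width equals the marginal reward, which is what Lemma~\ref{lem:geom} asks for.

Two difficulties arise. The equilibrium conditions must hold with a small error for \textit{every} learner, although $n$ may be much smaller than $m$. And when some ellipsoids shrink, others may expand, so that errors which were harmless at one stage could matter later. The sub-routine $\Zero$ handles the first difficulty, and the sub-routine $\Shrink$ handles the second.

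\subsection{Part 1: finding an approximate zero for all learners at once}

Let $\psi(p)=\sum_i\psi_i(p_i)$, where each $\psi_i$ is a known, proper, lower semicontinuous convex function on a Euclidean space, with bounded domain $\mathcal D_i$. Let $H$ be continuous and monotone on the closure of $\prod_i\mathcal D_i$, with $|H_i|\le w_i$ and $w_i\ge1$. We have $N$ queries. A query at $p$ returns $\hat H$ with $|\hat H_i|\le w_i$, and the conditional mean of $\hat H_i$ is within $2w_i/N$ of $H_i(p)$.

Given a parameter $L$, set
$$\rho=\frac{4L}N,\qquad\kappa=\frac{\sqrt N}{200L},\qquad S_t=(1-\rho)^{-t},\qquad\Psi(b)=\sum_i\cosh\Big(\frac{\kappa|b_i|}{w_i}\Big).$$
The routine $\Zero$ starts from a minimiser $\bar p_0$ of $\psi$ and from $\hat b_0=0$. It performs the following steps for $t=1,\dots,N$, and returns $\bar p_N$.
\begin{enumerate}
\item Find $p_t$ and $\nu_t\in\partial\psi(p_t)$ such that
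\begin{equation}\label{eq:step}
p_t=\bar p_{t-1}-S_{t-1}^{-1}\nabla\Psi(\beta_t),\qquad\text{where }\beta_t=(1-\rho)\hat b_{t-1}+\rho\nu_t.
\end{equation}
\item Query $p_t$ and receive $\hat H_t$.
\item Set $\hat b_t=\beta_t+\rho\hat H_t$ and $\bar p_t=(1-\rho)\bar p_{t-1}+\rho p_t$.
\end{enumerate}
Since $\Psi$ is strongly convex, its conjugate $\Psi^*$ is finite and differentiable. Equation~\eqref{eq:step} is the optimality condition for minimising the convex function
$$p\mapsto\rho\psi(p)+(1-\rho)\langle\hat b_{t-1},p\rangle+S_{t-1}^{-1}\Psi^*\big(S_{t-1}(\bar p_{t-1}-p)\big),$$
so it has a solution. All three steps split across learners.

\begin{proposition}\label{prop:zero}
Let $\delta\in(0,1)$ and $D\ge m+\sum_iw_i\,\mathrm{diam}(\mathcal D_i)$. Assume that $L\ge\log(ND/\delta)\vee1$ and $N\ge8L$. With probability at least $1-\delta$, there exist $q$ and $b\in H(q)+\partial\psi(q)$ such that
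$$|\bar p_N-q|\le e^{-L}\qquad\text{and}\qquad|b_i|\le10^3L^2w_i/\sqrt N\quad\text{for every }i.$$
\end{proposition}

The routine combines averaging of both points and gradients~\cite{nesterov} with an exponential potential, as in prediction with experts~\cite{cbl}. The passage from averages to a nearby exact solution is the Br\o ndsted--Rockafellar argument for monotone operators~\cite{burachik}.

\subsection{Part 2: shrinking the ellipsoids}

Fix a confidence parameter $\delta\in(0,1)$. Let $\ell=\log(nd/\delta)$ and $L=c_0\ell^2$, for a large enough absolute constant $c_0$. Set
$$T=\lceil\log_2n\rceil,\qquad N=\lfloor n/T\rfloor,\qquad\gamma=25\cdot10^3\,kL^2/\sqrt N,\qquad\lambda_s=20T\gamma\,2^{T-s}.$$
We drop the index $i$ from the objects of learner $i$ when no confusion is possible. After $s$ stages she holds metrics $P_0,\dots,P_s$ and centres $\hat x_0,\dots,\hat x_s$. Stage $s+1$ is a run of $\Shrink$, which has three steps.
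\begin{enumerate}
\item Define the penalty $\Pi_{s+1}(x)=2\gamma d_i\sum_{j\le s}|P_j(x-\hat x_j)|$. In the coordinates $(z,A)=(P_sx,P_sR)$, with $A$ symmetric, set
$$\psi_i(z,A)=\Pi_{s+1}(x)-\lambda_{s+1}d_i\big(\tr A+\log\det(A-I)\big)$$
if $(x,R)\in\cP_i$ and $A\succ I$, and $\psi_i=+\infty$ otherwise.
\item Run $\Zero$ for $N$ rounds with $H=G^{P_s}$ and the estimator~\eqref{eq:est}. Call the output $\hat p_{s+1}=(\hat x_{s+1},\hat R_{s+1})$, and let $\hat A=P_s\hat R_{s+1}\succ I$.
\item Set $P_{s+1}=\big(I+(\hat A-I)^{-1}\big)P_s$.
\end{enumerate}
The new metric is chosen so that the marginal reward at the current ellipsoid becomes a multiple of the identity. An ellipsoid that has expanded thus carries more weight at the next stage, and this is what stops expansions from compounding. The penalty absorbs the errors of $\Zero$. Accumulating penalties around successive solutions is the recursive regularisation of~\cite{allenzhu}, used for saddle points in~\cite{chenluo}. Rewarding spread is reminiscent of quantal response equilibria~\cite{mckelvey}.

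\subsection{Part 3: final algorithm}

Each learner proceeds as follows.
\begin{enumerate}
\item Set $P_0=4I$ and $\hat x_0=0$. If $N<8L$, return an arbitrary distribution.
\item Run $T$ stages of $\Shrink$.
\item Return the law $\hat\pi_i$ of $\hat x_T+\hat R_T\xi_i$.
\end{enumerate}
She only uses her own set, her own observations and the numbers $n$ and $\ell$.

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
$$r(\hat\pi)\le c\,\log^8(nd/\delta)\,\frac{\sum_{i\le m}d_i^2}{\sqrt n},$$
where $c$ is an absolute constant.
\end{theorem}

The next theorem shows that the dependence on $m$ and $n$ is optimal, and that it is out of reach of any algorithm returning points.

\begin{theorem}\label{thm:low}
Let $m\ge2$ and $\X_i=[-1,1]$ for all $i$. Consider any algorithm, possibly with access to the observations of all learners. In each of the following statements, the game satisfies Assumption~\ref{ass}, the observations are conditionally independent Bernoulli variables, and $c'>0$ is an absolute constant.
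\begin{enumerate}
\item There is a game on which $\E\,r(\hat\pi)\ge c'm/\sqrt n$.
\item If the algorithm returns points, there is a game on which
$$\E\,r(\hat\pi)\ge c'm\min\big(\sqrt{m/n},\ n^{-1/3}\big).$$
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:up} controls the sum of the regrets, and we do not know whether their maximum can also be made polylogarithmic in $m$. The exponent $2$ of $d_i$ is that of~\cite{carpentier}, and is not optimal when $m=1$. We also do not determine the exact rate for algorithms returning points. Each round solves one convex programme per learner, whose computational cost we have not analysed.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:up}}

Write $Q=\sum_id_i^2$ and $K=30TQ$. If $N<8L$ then $n=O(\ell^3)$, and the theorem follows from $r(\hat\pi)\le m\le Q$. So assume that $N\ge8L$. Since $\log K=O(\ell)$, we can take $c_0$ large enough that
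\begin{equation}\label{eq:L}
100\,kTnK^3e^{-L}\le1.
\end{equation}
Each update multiplies the metric by a symmetric matrix $\succeq I$, so that
\begin{equation}\label{eq:incr}
\|P_jP_s^{-1}\|\le1\quad\text{for }j\le s,\qquad\|P_s^{-1}\|\le1/4.
\end{equation}
In particular, at every stage, $(z,A)=(0,2I)$ is in the domain of $\psi_i$ and corresponds to an interior point of $\cP_i$.

\paragraph{Step 1: The induction hypothesis.} We say that stage $s$ is \textit{good} if there are a regular $p_s=(x_s,R_s)$, an element $\tau_s=(u_s,\Gamma_s)$ of $\cT(p_s)$, and symmetric matrices $W_s\succeq4I$, such that for every learner $i$:
\begin{itemize}
\item[(a)] $\|P_sR_s-W_s\|\le1$ and $|P_s(x_s-\hat x_s)|\le1$;
\item[(b)] $\|P_s^{-\top}\Gamma_s-\lambda_sd_iI\|\le3\gamma d_i$;
\item[(c)] $|P_s^{-\top}(u_s+\mu_s)|\le\gamma d_i$ for some $\mu_s\in\partial\Pi_s(x_s)$.
\end{itemize}
We then set $M_s=\sum_id_i\tr W_{s,i}$. This is the total width of the ellipsoids in the current metrics.

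For $s=0$ we take $p_{0,i}=(0,I)$, $\tau_{0,i}=(0,4\lambda_0d_iI)$, $W_0=4I$ and $\Pi_0=0$. Then (a), (b) and (c) hold and $M_0=4Q$, although $\tau_0$ need not belong to $\cT(p_0)$.

\paragraph{Step 2: A single run of $\Shrink$.} The following lemma is the heart of the proof. It says that the total width grows essentially additively from one stage to the next.

\begin{lemma}\label{lem:stage}
Let $s<T$. Assume that $s=0$ or that stage $s$ is good, and that $M_s\le(1+1/T)^s(4+7s)Q$. Assume that the conclusion of Proposition~\ref{prop:zero} holds in stage $s+1$. Then stage $s+1$ is good, with $p_{s+1}$ the point $q$ of that proposition, and
$$M_{s+1}\le(1+1/T)M_s+7Q\le K,\qquad\|P_{s+1}\|\le3K\|P_s\|.$$
\end{lemma}

\paragraph{Step 3: Induction over the stages.} As long as the lemma has applied, $\|P_s\|\le4(3K)^T$. The logarithm of the quantity $D$ of Proposition~\ref{prop:zero} is then $O(\ell^2)$, with a constant that does not depend on $c_0$. Hence $L\ge\log(NDT/\delta)$ for $c_0$ large enough. By Lemma~\ref{lem:est}, the proposition applies to stage $s+1$, conditionally on the past, with confidence parameter $\delta/T$. By induction and a union bound, with probability at least $1-\delta$, stage $T$ is good and $M_T\le K$.

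\paragraph{Step 4: The regret at the last stage.} By~\eqref{eq:incr} we have $|P_T^{-\top}\mu_T|\le2T\gamma d_i$. So (c) gives $|P_T^{-\top}u_T|\le3T\gamma d_i\le\lambda_Td_i/2$. Together with (b), this lets us apply Lemma~\ref{lem:geom} with $\lambda=\lambda_Td_i$. Using (a) and $\tr W_T\ge4d_i$,
$$r_i(\pi_{p_T})\le2\langle P_T^{-\top}\Gamma_T,P_TR_T\rangle\le3\lambda_Td_i(\tr W_T+d_i)\le4\lambda_Td_i\tr W_T.$$
Summing over $i$ gives $r(\pi_{p_T})\le4\lambda_TK=2400\,T^2\gamma Q$.

Finally, $\hat p_T$ is within $e^{-L}$ of $p_T$ in the coordinates of the last stage. By Lemma~\ref{lem:est}, each $r_i$ differs by at most $50kde^{-L}$ between the two. With~\eqref{eq:L} we get
$$r(\hat\pi)\le2400\,T^2\gamma Q+1/n=O\big(\ell^{15/2}Q/\sqrt n\big).\qquad\qed$$

\subsection{Proof of Proposition~\ref{prop:zero}}

Set $p_0=\bar p_0$, $v_0=0$ and $a_0=1$. For $t\ge1$, set $v_t=H(p_t)+\nu_t$ and $a_t=\rho S_t=S_t-S_{t-1}$. Then $\bar p_t=S_t^{-1}\sum_{j\le t}a_jp_j$. Define
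$$b_t=S_t^{-1}\sum_{j\le t}a_jv_j,\qquad e_t=\hat b_t-b_t,\qquad\mathcal C_t=\sum_{j\le t}a_j\langle v_j,p_j-\bar p_t\rangle.$$

\paragraph{Step 1: An exact solution near $\bar p_t$.} The map $q\mapsto\mathrm{prox}_\psi(b_t+\bar p_t-H(q))$ is continuous from the closure of $\prod_i\mathcal D_i$ to itself. By Brouwer's theorem it has a fixed point $q_t$, which satisfies
$$v:=b_t+\bar p_t-q_t\in H(q_t)+\partial\psi(q_t).$$
By monotonicity, $\langle v_j-v,p_j-q_t\rangle\ge0$ for $j\ge1$. For $j=0$, since $0\in\partial\psi(p_0)$, the same quantity is at least $-\langle H(p_0),p_0-q_t\rangle\ge-D$. The sum of these quantities with weights $a_j$ equals $\mathcal C_t+S_t\langle b_t-v,\bar p_t-q_t\rangle$. Therefore
\begin{equation}\label{eq:close}
S_t|\bar p_t-q_t|^2\le\mathcal C_t+D.
\end{equation}

\paragraph{Step 2: The estimation error.} We have $e_0=0$ and
\begin{equation}\label{eq:err}
e_t-e_{t-1}=\rho\big(\hat H_t-H(p_t)-e_{t-1}\big).
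\end{equation}
So $e_{t,i}$ is a bias of norm at most $2w_i/N$, plus a sum of martingale differences of norms at most $c_j=2\rho(1-\rho)^{t-j}w_i$. In a Euclidean space, such a sum exceeds $x$ in norm with probability at most $2\exp(-x^2/(2\sum_jc_j^2))$~\cite[Theorem 3.5]{pinelis}. Here $\sum_jc_j^2\le4\rho w_i^2$, and we take $x=4\sqrt{\rho L}\,w_i$.

Let $\Omega_t$ be the event that $|e_{j,i}|\le10Lw_i/\sqrt N$ for all $i$ and all $j\le t$. We obtain $\mathbb P(\Omega_N)\ge1-2Nme^{-2L}\ge1-\delta/2$.

\paragraph{Step 3: A potential.} Let $V_t=\mathcal C_t+D+\Psi(\hat b_t)$. By~\eqref{eq:close}, $V_t\ge\Psi(\hat b_t)$. The update formula for a weighted covariance, followed by~\eqref{eq:step}, gives
$$\mathcal C_t-\mathcal C_{t-1}=\rho S_{t-1}\langle v_t-b_{t-1},p_t-\bar p_{t-1}\rangle=-\langle b_t-b_{t-1},\nabla\Psi(\beta_t)\rangle.$$
The Hessian of $z\mapsto\cosh|z|$ has operator norm $\cosh|z|$, and $\kappa\rho\le1/50$. Hence $\Psi(\beta_t)\le2\Psi(\hat b_t)$, and
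\begin{align*}
\Psi(\hat b_t)&\le\Psi(\beta_t)+\langle\nabla\Psi(\beta_t),\hat b_t-\beta_t\rangle+\kappa^2\rho^2\Psi(\beta_t)\\
&\le\Psi(\hat b_{t-1})+\langle\nabla\Psi(\beta_t),\hat b_t-\hat b_{t-1}\rangle+\kappa^2\rho^2\Psi(\beta_t),
\end{align*}
where the second line uses convexity. Adding the two relations,
$$V_t-V_{t-1}\le\langle\nabla\Psi(\beta_t),e_t-e_{t-1}\rangle+\kappa^2\rho^2\Psi(\beta_t).$$
The vector $\beta_t$ is known before query $t$, and it is bounded by~\eqref{eq:step}. Moreover $\sum_iw_i|\nabla_i\Psi|\le\kappa\Psi$. Write $\E_{t-1}$ for the expectation given the first $t-1$ queries. By~\eqref{eq:err}, on $\Omega_{t-1}$,
$$\E_{t-1}V_t-V_{t-1}\le\rho\Big(\frac{10L\kappa}{\sqrt N}+\frac{2\kappa}N+\kappa^2\rho\Big)\Psi(\beta_t)\le\frac\rho8\Psi(\beta_t)\le\frac\rho4\E_{t-1}V_t.$$
As $V_0\le2D$ and $1-\rho/4\ge(1-\rho)^{1/4}$, it follows that $\E[V_N\mathbf 1_{\Omega_N}]\le2DS_N^{1/4}$.

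\paragraph{Step 4: Conclusion.} By Markov's inequality, with probability at least $1-\delta$, the event $\Omega_N$ holds and $V_N\le(4D/\delta)S_N^{1/4}\le e^LS_N^{1/4}$. Note that $e^{4L}\le S_N\le e^{8L}$. So~\eqref{eq:close} gives $|\bar p_N-q_N|\le e^{-L}$. Also $\Psi(\hat b_N)\le e^{3L}$, which gives $|\hat b_{N,i}|\le4Lw_i/\kappa=800L^2w_i/\sqrt N$. The proposition follows with $q=q_N$ and $b=\hat b_N-e_N+\bar p_N-q_N$. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Write $\lambda=\lambda_{s+1}$, so that $\lambda_s=2\lambda$. Let $p_{s+1}$ be the point given by Proposition~\ref{prop:zero}. For each learner, set
$$A=P_sR_{s+1}\succ I,\qquad Z=(A-I)^{-1},\qquad B=I+Z,\qquad W_{s+1}=BA=A+I+Z.$$
Since $W_{s+1}=2I+Z^{-1}+Z$, we have $W_{s+1}\succeq4I$.

\paragraph{Step 1: Optimality conditions.} The interior point exhibited after~\eqref{eq:incr} allows us to use the sum and chain rules for $\partial\psi_i$~\cite[Theorems 23.8 and 23.9]{rock}. So there is $\tau_{s+1}=(u_{s+1},\Gamma_{s+1})\in\cT(p_{s+1})$, and for each learner a subgradient $\mu_{s+1}\in\partial\Pi_{s+1}(x_{s+1})$, such that
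\begin{equation}\label{eq:opt}
|P_s^{-\top}(u_{s+1}+\mu_{s+1})|\le\gamma d_i,\qquad P_s^{-\top}\Gamma_{s+1}=d_i(\lambda B+E')\quad\text{with }|\sym E'|\le\gamma.
\end{equation}
By Lemma~\ref{lem:geom}, $AP_s^{-\top}\Gamma_{s+1}=R_{s+1}^\top\Gamma_{s+1}$ is symmetric. So is $AB$, and hence so is $AE'$. In an orthonormal eigenbasis of $A$, the entries $E'_{jl}$ and $E'_{lj}$ therefore have the same sign. This gives $|E'|\le2|\sym E'|\le2\gamma$.

\paragraph{Step 2: Monotonicity between two stages.} We compare consecutive solutions, as one does along the central path of an interior point method~\cite{vavasis}. We claim that
\begin{equation}\label{eq:mono}
\langle\tau_{s+1}-\tau_s,p_{s+1}-p_s\rangle\ge-\lambda Q.
\end{equation}
For $s\ge1$ the left side is non-negative, because $\cT$ is monotone.

Let $s=0$. For $(x,R)\in\cP_i$ and $t\in[0,1]$, maximality of the volume of $\mathbb B$ gives $\det((1-t)I+tR)\le1$. Differentiating at $t=0$ yields $\tr R\le d_i$. Thus $\tau_{0,i}\in\mathcal N_i(p_{0,i})$, and $G(p_0)+\tau_0\in\cT(p_0)$. The left side of~\eqref{eq:mono} is then at least $\langle G(p_0),p_1-p_0\rangle$. As $R_1=A/4$ is symmetric positive definite, $|R_1|\le\tr R_1\le d_i$, so that $|p_{1,i}-p_{0,i}|\le3d_i$. Lemma~\ref{lem:est} with the metric $I$ gives $\langle G(p_0),p_1-p_0\rangle\ge-75kQ$. This is at least $-\lambda_1Q$, since $\lambda_1\ge10\gamma n$.

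\paragraph{Step 3: Contribution of the centres.} Let $\Delta x=x_{s+1}-x_s$. Split $\mu_{s+1}=\mu'+\mu''$, where $\mu'\in\partial\Pi_s(x_{s+1})$ and $\mu''$ is a subgradient at $x_{s+1}$ of the new term $2\gamma d_i|P_s(\cdot-\hat x_s)|$. By convexity and (a),
$$\langle\mu'-\mu_s,\Delta x\rangle\ge0,\qquad\langle\mu'',\Delta x\rangle\ge2\gamma d_i\big(|P_s\Delta x|-2\big).$$
Combining this with (c) and~\eqref{eq:opt},
$$\langle u_{s+1}-u_s,\Delta x\rangle\le2\gamma d_i|P_s\Delta x|-\langle\mu_{s+1}-\mu_s,\Delta x\rangle\le4\gamma d_i.$$
This bound holds however far the centre has moved.

\paragraph{Step 4: Contribution of the shapes.} Let $A_\circ=P_sR_s$. By (b), $P_s^{-\top}\Gamma_s=d_i(2\lambda I+E)$ with $\|E\|\le3\gamma$. Therefore
$$d_i^{-1}\langle\Gamma_{s+1}-\Gamma_s,R_{s+1}-R_s\rangle=\lambda\langle Z-I,A-A_\circ\rangle+\langle E'-E,A-A_\circ\rangle.$$
We have $\langle Z,A\rangle=d_i+\tr Z$. By (a), $\langle Z,A_\circ\rangle\ge3\tr Z$ and $\tr A_\circ\le\tr W_s+d_i$. So
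$$\langle Z-I,A-A_\circ\rangle\le2d_i-2\tr Z-\tr A+\tr W_s\le3d_i+\tr W_s-\tr W_{s+1}.$$
Next, $\|E'-E\|\le5\gamma$, and the nuclear norm of $A-A_\circ$ is at most $\tr A+\tr W_s+d_i$. So
$$\langle E'-E,A-A_\circ\rangle\le5\gamma(\tr W_s+\tr W_{s+1}).$$
Insert Steps 3 and 4 in~\eqref{eq:mono}, divide by $\lambda$, and use $\gamma/\lambda\le1/(20T)$:
$$M_{s+1}-M_s\le5Q+\frac{M_s+M_{s+1}}{4T}.$$
This implies $M_{s+1}\le(1+1/T)M_s+7Q\le e(4+7T)Q\le K$.

\paragraph{Step 5: Change of metric.} By Step 4, $\|A\|\le K$ and $\|Z\|\le K$. Let $\hat Z=(\hat A-I)^{-1}$ and $\hat B=I+\hat Z$, so that $P_{s+1}=\hat BP_s$. Since $|\hat A-A|\le e^{-L}$, Equation~\eqref{eq:L} gives $\|\hat Z\|\le2K$. Hence
$$I\preceq\hat B\preceq3KI,\qquad\|\hat B-B\|=\|\hat Z(A-\hat A)Z\|\le2K^2e^{-L}.$$
We now check the three conditions at stage $s+1$, using~\eqref{eq:L} again.

For (a), we have $\|P_{s+1}R_{s+1}-W_{s+1}\|=\|(\hat B-B)A\|\le1$ and $|P_{s+1}(x_{s+1}-\hat x_{s+1})|\le3Ke^{-L}\le1$.

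For (b), Equation~\eqref{eq:opt} gives
$$P_{s+1}^{-\top}\Gamma_{s+1}-\lambda d_iI=d_i\hat B^{-1}\big(\lambda(B-\hat B)+E'\big).$$
This has operator norm at most $3\gamma d_i$, because $\lambda\le20Tn\gamma$.

Condition (c) follows from~\eqref{eq:opt} and $\|\hat B^{-1}\|\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

All losses below take values in $[1/4,3/4]$. For means $a,b$ in this range, the Kullback--Leibler divergence between the Bernoulli distributions is at most $\frac{16}3(a-b)^2$.

\paragraph{Step 1: Recovering signs.} Consider games indexed by $s\in\{-1,1\}^h$, and a reference game indexed by $s=0$. Let $\mathbb P_s$ be the law of the history, including the internal randomness of the algorithm. Let $s$ be uniform on $\{-1,1\}^h$, and let $\hat s\in\{-1,1\}^h$ be any estimator. We claim that
\begin{equation}\label{eq:signs}
\max_s\KL(\mathbb P_s\|\mathbb P_0)\le h/8\quad\Longrightarrow\quad\E\,\#\{j:\hat s_j\ne s_j\}\ge h/4.
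\end{equation}
Indeed, if the history is drawn from $\mathbb P_0$ independently of $s$, then $\langle\hat s,s\rangle$ is a sum of $h$ independent signs, and $\log\E e^{\langle\hat s,s\rangle/2}\le h/8$. Under the true law, the variational formula for the divergence gives $\frac12\E\langle\hat s,s\rangle\le h/8+h/8$. This is~\eqref{eq:signs}.

\paragraph{Step 2: The first statement.} Take $h=m$ and $f_j(x)=\frac12+\epsilon s_jx_j$, with $\epsilon=1/(7\sqrt n)$. The field is constant, hence monotone. We have $\KL(\mathbb P_s\|\mathbb P_0)\le\frac{16}3nm\epsilon^2\le m/8$. Let $\hat s_j$ be minus the sign of the mean of $\hat\pi_j$, with ties broken arbitrarily. Each error gives $r_j\ge\epsilon$. So the expected total regret, averaged over $s$, is at least $m\epsilon/4$.

\paragraph{Step 3: The games for the second statement.} Set
$$h=\lfloor m/2\rfloor,\qquad\epsilon=\tfrac19\min\big(\sqrt{h/n},\,n^{-1/3}\big),\qquad\theta=\max(1,h\epsilon).$$
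There are $h$ pairs of learners, with variables $z_j$ and $v_j$. If $m$ is odd, the remaining learner has constant loss $1/2$. Let
$$\varphi_s(z)=\max\big(\langle s,z\rangle,\ 2\|z\|_1-6\theta\big).$$
This function is convex and $2$-Lipschitz for $\|\cdot\|_1$. It equals $\langle s,z\rangle$ when $\|z\|_1\le2\theta$, and it does not depend on $s$ when $\|z\|_1\ge6\theta$. Write $z^{(j)}$ for $z$ with its $j$-th coordinate set to $0$. The learners choosing $z_j$ and $v_j$ have respective losses
$$\frac12+\frac18\Big(v_jz_j+\epsilon\big(\varphi_s(z)-\varphi_s(z^{(j)})\big)\Big)\qquad\text{and}\qquad\frac12-\frac18v_jz_j.$$
For any selection $\varphi_s'$ of subgradients, the field $\frac18(v+\epsilon\varphi_s'(z),-z)$ satisfies Assumption~\ref{ass}.

The idea is that a good point must have a small $z$, and then needs to know $s$. A random $z$, on the other hand, can be large and still have mean zero.

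\paragraph{Step 4: A good point reveals the signs.} Let $(z,v)$ be the returned point, with total regret $r$. Let $\hat s_j$ be minus the sign of $v_j$. The learner choosing $v_j$ has regret $\frac18(|z_j|-v_jz_j)$.

If $\|z\|_1\le\theta$, all unilateral deviations stay in the region where $\varphi_s$ is linear. Then
$$8r=\sum_j\big((v_j+\epsilon s_j)z_j+|v_j+\epsilon s_j|+|z_j|-v_jz_j\big)\ge\sum_j|v_j+\epsilon s_j|.$$
If $\|z\|_1>\theta$, the deviations $z_j\to0$ give $8r\ge(1-2\epsilon)\|z\|_1\ge h\epsilon/2$. In both cases,
$$r\ge\frac\epsilon{16}\,\#\{j:\hat s_j\ne s_j\}.$$

\paragraph{Step 5: Each round reveals little.} At a query with $\|z\|_1>7\theta$, no loss depends on $s$. At any other query, the loss of the learner choosing $z_j$ differs by at most $\epsilon|z_j|/2$ between the games $s$ and $0$, and the losses of the other learners coincide. As $\sum_jz_j^2\le\|z\|_1$, the chain rule gives
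$$\KL(\mathbb P_s\|\mathbb P_0)\le n\cdot\frac43\epsilon^2\cdot7\theta\le10n\theta\epsilon^2\le h/8.$$
By~\eqref{eq:signs} and Step 4, the expected total regret, averaged over $s$, is at least $h\epsilon/64$. \qed

\subsection{Proof of technical lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Write $p_i=(x,R)$. For an orthogonal matrix $U$, the parameter $(x,RU)$ is in $\cP_i$ and defines the same distribution as $(x,R)$. So~\eqref{eq:sub} gives $\langle R^\top\Gamma,U-I\rangle\le0$. Take $U=e^{tJ}$ with $J$ antisymmetric, and let $t\to0$ from both sides. We get $\langle R^\top\Gamma,J\rangle=0$, so $R^\top\Gamma$ is symmetric.

Let $\phi(y)=\E f_i(y,X_{-i})$, which is convex. Fix $y\in\X_i$ and let $v=P(y-x)$. Consider the flat ellipsoid
$$q_i=\Big(\frac{x+y}2,\ \frac{(y-x)v^\top}{2|v|}\Big),$$
where the matrix is $0$ if $y=x$. It is the segment $[x,y]$, so $q_i\in\cP_i$, and its distribution is symmetric about the midpoint. By convexity and then Jensen's inequality,
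$$g_i(q_i,p_{-i})\le\tfrac12\big(\phi(x)+\phi(y)\big)\le\tfrac12\big(g_i(p)+\phi(y)\big).$$
On the other hand, the assumptions give
$$\langle(u,\Gamma),q_i-p_i\rangle=\frac{\langle P^{-\top}u,v\rangle}2+\frac{v^\top P^{-\top}\Gamma v}{2|v|}-\langle\Gamma,R\rangle\ge-\frac{\lambda|v|}4+\frac{\lambda|v|}4-\langle\Gamma,R\rangle.$$
By~\eqref{eq:sub}, $g_i(p)-\phi(y)\le2\langle\Gamma,R\rangle$ for every $y\in\X_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $\Sigma_i$ be the pair in large parentheses in~\eqref{eq:est}. As $A_i\succeq I$, we have $|\Sigma_i|\le2|\sigma_i|+\sqrt{d_i}$.

Since $k\ge2$, the density of $\xi_i$ is $C^1$ on $\R^{d_i}$. It vanishes on the unit sphere, and its logarithmic gradient is $-\sigma_i$. Integration by parts in $\xi_i$ gives
$$R_i^\top\E F_i(X)=\E[f_i(X)\sigma_i],\qquad R_i^\top\E[F_i(X)\xi_i^\top]=\E[f_i(X)(\sigma_i\xi_i^\top-I)].$$
Hence $G_i^P=\E[f_i(X)\Sigma_i]$. Differentiating the density of $\pi_p$ shows that, for any bounded Borel $h$, the map $p\mapsto\E_{\pi_p}h$ is $C^1$, with gradient $\E[h(X)\Sigma_i]$ in $(z_i,A_i)$. In particular $G^P$ is continuous.

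The variable $1-|\xi_i|^2$ has distribution $\mathrm{Beta}(k+1,d_i/2)$. So for integers $1\le j\le k/2$,
$$\E|\sigma_i|^j\le(2k)^j\prod_{l=1}^j\Big(1+\frac{d_i/2}{k+1-l}\Big)\le(2k+2d_i)^j\le(4kd_i)^j.$$
With $j=1$ we get $\E|\Sigma_i|\le9kd_i\le w_i$, which proves the bound on $|G_i^P|$ and the Lipschitz property. The bound $|\hat G_i|\le w_i$ comes from the truncation. With $j=k/2\ge\log n$, the bias is at most
$$3\,\E\big[|\sigma_i|\mathbf 1\{|\sigma_i|>12kd_i\}\big]\le36kd_i\,3^{-k/2}\le2w_i/n.\qedhere$$
\end{proof}

\end{document}
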